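# Random search in extended bounding boxes: sharp thresholds for convergence on convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Random search methods such as CARTopt enclose their lowest points in boxes, push faces outward, and sample again. A version of this cycle with no minimum box size is analyzed. Each iteration draws $N$ fresh points below the current level, keeps the lowest fraction $\phi$, and moves each face out by $\alpha$ times the range of the points kept. Two thresholds are found for objectives with no flat pieces and a bounded initial level set. If $\phi(1+\alpha)\le1$, the method with one coordinate-aligned box can converge prematurely on a linear program, whatever $N$ is. If $\phi(1+\alpha)>1$, a batch size proportional to the dimension $n$ makes the level set measure decrease geometrically on every quasi-convex function, with probability one, at a rate independent of $n$ and of the function. For $\phi(1+\alpha)>1$ and $N=\lceil n^\gamma\rceil$ with $\gamma>0$, the critical exponent is $\gamma=1/(1+\alpha)$. Above it, for large $n$, convex problems are solved to relative accuracy $\epsilon$ in $O(n^2\log(1/\epsilon))$ expected iterations, plus a start-up term. Below it the coordinate-aligned method stalls on a linear program for $\exp(n^c)$ iterations. These are iteration counts, and one iteration can require a number of evaluations exponential in $n$.

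**Keywords** Nonsmooth optimization · Partitioning random search · Pure adaptive search · Premature convergence · Batch size

## 1 Introduction

The problem considered is

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous and only its values are available. Constraints are represented by the value $+\infty$. We write $m(\cdot)$ for Lebesgue measure and $K(t)=\{x:f(x)\le t\}$ for a level set. The function $f$ is quasi-convex if every $K(t)$ is convex. Such a function may be nonsmooth or discontinuous.

**Definition 1** (Essential global minimizer) A point $x_*$ is an essential global minimizer of $f$ if $\{x:f(x)<f(x_*)\}$ has measure zero.

Pure adaptive search [14, 18] draws each point uniformly from the level set of the previous one. The measure of that set then falls geometrically, at a rate which depends on neither $f$ nor $n$. Level sets are not known in practice, and so many methods estimate them from sample points. The CARTopt algorithm of Robertson, Price and Reale [15] uses the low boxes of a classification tree [3]. Each unbounded face is first placed one third of a sample range beyond the low points, and may then be moved further. Region-based nested sampling [4, 12] uses enlarged ellipsoids in a similar way.

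An estimated level set can exclude the minimizer, and the search may then collapse onto a point which is not stationary. This is prevented in [15] by a minimum box radius, set to $10^{-10}$. The convergence proof rests on that radius and gives no rate. It leaves open whether fitting and extending boxes can by itself keep up with the level sets, how far the faces must move, and how many points are needed.

The closest rate analysis we know is that of Hashimoto, Yadlowsky and Duchi [8]. It needs classifiers which rarely exclude the minimizer. In their realizable setting this is secured by a class of finite VC dimension containing every level set, and a batch size which grows with the number of iterations. No such class contains all convex sets when $n\ge2$. Premature convergence has been proved for self-adaptive mutations [16] and for Gaussian models refitted to selected points [7]. Huang and Zhang [9] show that probabilistic direct search can fail when its number of polling directions is below a threshold. We know of no corresponding thresholds for methods which sample a fitted and enlarged region.

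The iteration studied here has the following form.

(i) Sample the current region until $N$ points lie below the current level.

(ii) Classify the lowest $M=\lfloor\phi N\rfloor$ of them as low, and reduce the level.

(iii) Cover the low points with a box, or with several boxes.

(iv) Move each face outward by $\alpha$ times the range of the low points.

The minimizer may be excluded from the region any number of times. Suppose that $f$ has no flat pieces, its initial level set is bounded, and one coordinate-aligned box is used. The results for fixed $\phi$ and $\alpha$ are then as follows, with constants depending only on these parameters and on $\gamma$.

| Parameters | Behavior | Theorem |
|---|---|---|
| $\phi(1+\alpha)\le1$, any $N$ | premature convergence on a linear program, with positive probability | 12 |
| $\phi(1+\alpha)>1$, $N\ge Cn$ | dimension-free geometric decrease of the level set measure, for every quasi-convex $f$ | 7 |
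| $\phi(1+\alpha)>1$, $N\ge Cn^{1/(1+\alpha)}\log(2n)$ | linear convergence at rate at least $1/(Cn^2)$, for every convex $f$ | 11 |
| $N=\lceil n^\gamma\rceil$, $0<\gamma<1/(1+\alpha)$, $n$ large | a stall of $\exp(n^c)$ iterations on a linear program, with high probability | 13 |

Thus the number of points needed is of smaller order than the number of faces. The value $\alpha=1/3$ gives the exponent $3/4$. With suitable batch sizes the second result also holds for trees, ellipsoids and adaptively oriented boxes. Under its parameter condition the regions almost surely do not shrink to a non-stationary point of a locally Lipschitz function, convex or not (Theorem 9).

Two limits should be stated. First, the algorithm is not CARTopt as published. That method carries training points over between iterations, extends only unbounded faces, uses the range within each leaf, and applies forward tracking. Second, step (i) can be exponentially expensive in $n$. Random walk methods [2] solve convex problems with polynomially many evaluations, and no improvement on them is claimed.

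The algorithm is stated in the next section. Sections 3 and 4 measure what is lost by covering and what is regained by extension. Convergence is proved in Sect. 5, and for sublinear batch sizes in Sect. 6. Section 7 shows that both thresholds are sharp. The cost of an iteration is treated in Sect. 8, and Sect. 9 concludes.

## 2 The algorithm

The method keeps a level $t_k$ and an approximate level set $\mathcal L_k$. It is stated in Fig. 1, without a stopping rule. Sums and differences of sets are Minkowski sums and differences. If $B$ is a box, adding $\alpha(B-B)$ to a box with the same axes moves each face out by $\alpha$ times the corresponding side of $B$.

> 1. **Initialize:** Choose integers $N>M\ge2$, $\alpha>0$, a box $\mathcal L_0$, and $t_0\in\mathbb R$ with $m(K(t_0)\cap\mathcal L_0)>0$.
> 2. **For** $k=0,1,2,\dots$ **do**
>
>    (a) Draw independent uniform points from $\mathcal L_k$ until $N$ of them satisfy $f\le t_k$. Call these points accepted.
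>
>    (b) Let $\omega_L$ be the $M$ lowest accepted points and $z_k$ the lowest. Let $t_{k+1}$ be the $(M+1)$th lowest accepted value.
>
>    (c) Use a covering rule to choose a closed set $F_k$ and a convex body $B_k$ with $\omega_L\subset F_k\subset B_k$.
>
>    (d) Set $\mathcal L_{k+1}=F_k+\alpha(B_k-B_k)$.

**Fig. 1** Random search with extended covers

**Definition 2** (Covering rules) Four rules are considered.

*Plain.* Orthonormal axes are chosen before the batch is drawn, and $F_k=B_k$ is the smallest box with these axes containing $\omega_L$. The axes may depend on all earlier iterations. For example, they may be the coordinate axes, or come from the Householder reflection of [15] applied to the previous low points.

*Pivoted* ($M>n$). Let $p_0$ be the highest low point. For $j=1,\dots,n$ let $p_j$ be the low point farthest from the affine hull of $p_0,\dots,p_{j-1}$. The axes are the Gram–Schmidt basis of $p_1-p_0,\dots,p_n-p_0$, and $F_k=B_k$ is the smallest box with these axes containing $\omega_L$.

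*Tree.* The axes and $B_k$ are those of the plain rule. The low points are divided into at most $L$ groups in any way, for example by the leaves of a pruned CART partition. The set $F_k$ is the union of the bounding boxes of the groups.

*Ellipsoid* ($M>n$). The set $F_k=B_k$ is the ellipsoid of least volume containing $\omega_L$.

The following assumption is in force throughout.

**Assumption 3** The function $f$ is lower semi-continuous, $K(t_0)$ is bounded, and $m(\{x:f(x)=t\})=0$ for every real $t$.

Write $K_k=K(t_k)$ and define

$$V_k=m(K_k\cap\mathcal L_k),\qquad q_k=V_k/m(K_k),\qquad S_k=K_{k+1}\cap\mathcal L_k .$$

The *coverage* $q_k$ is the share of the true level set which is being sampled. Each low point is almost surely a density point of $K_{k+1}$ and an interior point of $\mathcal L_{k+1}$. Hence $V_{k+1}>0$, and step (a) always ends with probability one. Expectation given everything before batch $k$ is written $\mathbb E_k$.

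## 3 Classifying and covering the low points

Measure is lost twice in an iteration, first by reducing the level and then by covering imperfectly. The fractions retained are

$$\beta_k=\frac{m(S_k)}{V_k},\qquad \theta_k=\frac{m(F_k\cap S_k)}{m(S_k)} .$$

The accepted points are independent and uniform on $K_k\cap\mathcal L_k$, and their values have a continuous distribution. So $\beta_k$ is distributed as the $(M+1)$th smallest of $N$ uniform variables on $[0,1]$. In particular,

$$\mathbb E_k[1-\beta_k]=\frac{N-M}{N+1},\qquad \mathbb E_k[1/\beta_k]=\frac NM . \tag{2}$$

Given $t_{k+1}$ as well, the low points, in the order drawn, are independent and uniform on $S_k$.

The next lemma uses the tolerance region argument of Wald [17] and Fraser [6], and the sample compression argument of [5].

**Lemma 4** *We have $\mathbb E_k[1/\theta_k\mid t_{k+1}]\le\Lambda$, where $\Lambda$ is given below and $M\ge r+2$ is assumed.*

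(a) *For the plain rule with $r=2n$, and the pivoted rule with $r=3n+1$,*
$$\Lambda=\frac{M}{M-r}.$$

(b) *For the tree rule with $r=2nL$, and the ellipsoid rule with $r=n(n+3)/2$,*
$$\Lambda=M^{r/(M-r)}\,\frac{M-r}{M-r-1}.$$

*Proof* (a) Take $j\ge2$ independent uniform points in a set $D$, and a function $g$ whose distribution on $D$ is continuous. Remove the point $p$ with the largest value of $g$, and let $D'=\{x\in D:g(x)\le g(p)\}$. The ratio $m(D')/m(D)$ is the largest of $j$ uniform variables, so its reciprocal has mean $j/(j-1)$. Given $p$, the other points are independent and uniform in $D'$. The step can therefore be repeated, with a function depending on the points already removed.

Starting from $S_k$ and $\omega_L$, after $r$ steps the remaining set $D$ satisfies

$$\mathbb E\,\frac{m(S_k)}{m(D)}=\prod_{j=M-r+1}^{M}\frac j{j-1}=\frac M{M-r}.$$

For the plain rule, use the $n$ coordinates and their negatives. Each resulting bound is attained at a low point, so $D\subset B_k$. For the pivoted rule, first use $f$ and the $n$ distance functions. This removes $p_0,\dots,p_n$ and fixes the axes. Then continue as for the plain rule.

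(b) The set $F_k$ is determined by a list of $r$ low points, with repetitions allowed. For the tree rule these are the points which define the faces. For the ellipsoid rule they are the contact points in John's theorem [10]. There are at most $M^r$ lists of indices. If a list determines a set covering at most a fraction $u$ of $S_k$, the other low points all fall in that set with probability at most $u^{M-r}$. Hence $\Pr(1/\theta_k\ge z)\le\min\{1,M^rz^{-(M-r)}\}$. Integrating over $z>0$ gives the bound. $\square$

The quantity which governs convergence is

$$\kappa=\frac{\Lambda N}{(1+\alpha)M}.$$

By (2) and Lemma 4,

$$\mathbb E_k\Bigl[\frac1{\beta_k\theta_k}\Bigr]\le(1+\alpha)\kappa. \tag{3}$$

For the plain rule, $\kappa<1$ reads

$$(1+\alpha)(M-2n)>N .$$

For each rule, $\kappa\to1/(\phi(1+\alpha))$ as $N\to\infty$ with $M=\lfloor\phi N\rfloor$.

## 4 Extending the cover

The gain from step (d) follows from the geometric Kannan–Lovász–Simonovits lemma of Nazarov, Sodin and Volberg. Here $|\cdot|$ denotes length.

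**Theorem 5** ([13]) *Let $K$ be a convex body, $E\subset K$ a closed set, and $\lambda>1$. Let $E_\lambda$ be the set of $x\in E$ such that $|E\cap J|\ge(1-1/\lambda)|J|$ for every segment $J$ with $x\in J\subset K$. Then*

$$\frac{m(E_\lambda)}{m(K)}\le\Bigl(\frac{m(E)}{m(K)}\Bigr)^{\lambda}.$$

**Lemma 6** *Let $K$ and $B$ be convex bodies, and let $F\subset B$ be a finite union of compact convex sets. Put $\mathcal L=F+\alpha(B-B)$, $u=m(K\cap F)/m(K)$ and $q=m(K\cap\mathcal L)/m(K)$. If $u>0$ then*

$$\frac1q\le\frac{1/u+\alpha}{1+\alpha}. \tag{4}$$

*Proof* Let $E=K\setminus F^\circ$, where $F^\circ$ is the interior of $F$. Take $x\in K\setminus\mathcal L$ and a segment $J\subset K$ through $x$, and put $p=|F^\circ\cap J|$. If $p>0$, both vectors of length $p$ parallel to $J$ belong to $B-B$. So $x$ is at distance more than $\alpha p$ from $F\cap J$. It follows that $|E\cap J|\ge\alpha p$, which also holds if $p=0$. Since $|J|=|E\cap J|+p$, we have $x\in E_{1+\alpha}$. Theorem 5 now gives

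$$1-q\le(1-u)^{1+\alpha}\le(1-u)e^{-\alpha u}\le\frac{1-u}{1+\alpha u},$$

which rearranges to (4). $\square$

Inequality (4) says that extension divides the odds of missing a random point of the level set by at least $1+\alpha$. The dimension and the shape of the level set play no part.

## 5 Convergence analysis

Define

$$\mu=\frac{(1+\alpha)(N-M)}{\alpha(N+1)} .$$

**Theorem 7** *Let Assumption 3 hold, let $f$ be quasi-convex, and use any rule of Definition 2 with $M\ge r+2$ and $\kappa<1$. Then with probability one*

$$\limsup_{k\to\infty}\frac1k\log m(K_k)\le-\mu(1-\kappa),$$

*and every cluster point of $\{z_k\}$ is an essential global minimizer. For $0<\epsilon<1$, the expected number of iterations until $m(K_k)\le\epsilon\,m(K_0)$ is at most*

$$\frac{1+\log(1/\epsilon)+\mu\log((1+\alpha)/q_0)}{\mu(1-\kappa)}. \tag{5}$$

*Proof* The set $F_k$ covers measure at least $\beta_k\theta_kV_k$ of $K_{k+1}$. Since $K_{k+1}\subset K_k$, this is a fraction at least $\beta_k\theta_kq_k$ of $K_{k+1}$. By Lemma 6,

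$$\frac{q_k}{q_{k+1}}\le\frac{(\beta_k\theta_k)^{-1}+\alpha q_k}{1+\alpha}.$$

Also $m(K_k)-m(K_{k+1})\ge(1-\beta_k)V_k$, so

$$\log\frac{m(K_{k+1})}{m(K_k)}\le-(1-\beta_k)q_k .$$

Let $\Psi_k=\log m(K_k)+\mu\log(1/q_k)$. The two inequalities give $\Psi_{k+1}-\Psi_k\le X_k$, where

$$X_k=-(1-\beta_k)q_k+\mu\log\frac{(\beta_k\theta_k)^{-1}+\alpha q_k}{1+\alpha}.$$

Using $\log z\le z-1$ together with (2) and (3),

$$\mathbb E_kX_k\le-\frac{N-M}{N+1}\,q_k+\mu\Bigl(\kappa+\frac{\alpha q_k}{1+\alpha}-1\Bigr)=-\mu(1-\kappa). \tag{6}$$

We have $X_k\ge-1-\mu\log(1+\alpha)$, and (3) gives $X_k$ a uniformly exponential upper tail. Its conditional second moments are therefore bounded. The strong law for martingales gives

$$\limsup_{k\to\infty} \frac1k\sum_{j<k}X_j\le-\mu(1-\kappa)$$

almost surely. Since $\log m(K_k)\le\Psi_k$, the first claim follows.

The sets $K_k$ are closed and nested, and $z_k\in K_k$. So a cluster point $z_*$ lies in every $K_k$. Then $\{f<f(z_*)\}$ is contained in every $K_k$, and has measure zero.

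Finally put $H=\log(1/\epsilon)+\mu\log(1/q_0)$, and let $\tau$ be the first $k$ with $\sum_{j<k}X_j\le-H$. Then $m(K_\tau)\le\epsilon\,m(K_0)$. Up to time $\tau$ the sum is at least $-H-1-\mu\log(1+\alpha)$. Optional stopping with (6) bounds $\mathbb E\tau$ by (5). $\square$

For example, the plain rule with $\alpha=1/3$, $M=20n$ and $N=22n$ has $\mu(1-\kappa)>1/35$ in every dimension. A poor starting box costs only the additive term $\log(1/q_0)/(1-\kappa)$.

The same condition excludes collapse at non-stationary points when $f$ has no convexity.

**Definition 8** (Descent point) A point $z$ is a descent point if there are an open ball $U$ containing $z$ and a vector $v\ne0$ such that $f(x+\tau v)\le f(x)$ whenever $\tau>0$ and $x,x+\tau v\in U$.

If $f$ is Lipschitz near $z$ and $z$ is not Clarke stationary, then $z$ is a descent point. Any direction with negative Clarke derivative serves as $v$.

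**Theorem 9** *Let Assumption 3 hold, and use any rule of Definition 2 with $M\ge r+2$ and $\kappa<1$. The probability that the sets $\mathcal L_k$ shrink to a descent point is zero.*

*Proof* Fix $U$ and $v$ as in Definition 8, and suppose $\mathcal L_{k+1}\subset U$. Consider a line parallel to $v$ which meets $F_k\cap K_{k+1}$ in a set of length $p>0$. Take the last point of that set in the direction $v$. The segment of length $\alpha p$ beyond it lies in $\mathcal L_{k+1}$, and by Definition 8 it lies in $K_{k+1}$. Fubini's theorem gives

$$V_{k+1}\ge(1+\alpha)\beta_k\theta_kV_k .$$

Let $E_{j,k}$ be the event that $\mathcal L_{j+1},\dots,\mathcal L_k$ all lie in $U$. Repeated use of (3) gives $\mathbb E_j[\mathbf 1_{E_{j,k}}/V_k]\le\kappa^{k-j}/V_j$. On this event $V_k\le m(U)$. Its conditional probability is therefore at most $m(U)\kappa^{k-j}/V_j$, which tends to zero as $k\to\infty$. So almost surely the regions do not remain in $U$ from some iteration on. Countably many such balls cover all descent points. $\square$

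## 6 Batch size

Theorem 7 spends one low point on each face. When $M\ll n$, the bounding box can miss nearly all of $S_k$. The same extension must then both repair this loss and supply the gain of $1+\alpha$. The next lemma shows that it can do both at once.

Standard facts about log-concave distributions are used here and in Sect. 7; see [11]. Linear images of such distributions are log-concave. In one dimension the distribution and survival functions are log-concave, and each side of the mean has probability at least $1/e$.

**Lemma 10** *Let $S$ be a convex body with centroid $x_0$, let $0<\eta<1/3$, and let $v$ satisfy $m(S\cap(S+v))=\eta\,m(S)$. Let $B$ be the bounding box, in fixed axes, of $M$ independent uniform points of $S$, and let $\mathcal L=B+\alpha(B-B)$. With probability at least*

$$1-2n\exp\bigl(-\tfrac12\eta Mn^{-1/(1+\alpha)}\bigr)$$

*we have $x_0\in\mathcal L$, $\;m(S\cap\mathcal L)\ge(1-2\eta)\,m(S)$, and*

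$$m\bigl((S+[0,\alpha]v)\cap\mathcal L\bigr)\ge(1+\alpha)(1-2\eta)\,m(S).$$

*Proof* Let $\ell$ be one of the $2n$ functionals given by a coordinate or its negative. Let $P(z)$ be the fraction of $S$ on which $\ell>z$. Define $z_+$ and $z_-$ by $P(z_+)=\eta/2$ and $P(z_-)=1-\eta/2$.

Let $\bar z$ be the median of $\ell$ on $S\cap(S+v)$. The upper half of that set shows that $\bar z\le z_+$. Its lower half, translated by $-v$, shows that $\bar z-\ell(v)\ge z_-$. Hence

$$\max\{\ell(v),0\}\le z_+-z_- . \tag{7}$$

Let $\ell^-$ and $\ell^+$ be the least and greatest sample values of $\ell$, and put $u=\frac12\eta\, n^{-1/(1+\alpha)}$. The event $P(\ell^+)>u$ has probability $(1-u)^M$. So, with the stated probability, $P(\ell^+)\le u$ for all $2n$ functionals. Assume this holds. Since $u\le\eta/2$, we have $\ell^+\ge z_+$, and the same fact for $-\ell$ gives $\ell^-\le z_-$. Also $P(\ell(x_0))\ge1/e>u$ for each $\ell$, so $x_0\in B$.

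The face of $\mathcal L$ belonging to $\ell$ is at $\ell^++\alpha(\ell^+-\ell^-)$. If $x\in S$ and some point of $x+[0,\alpha]v$ lies beyond this face, then (7) gives

$$\ell(x)>\ell^++\alpha(\ell^+-\ell^-)-\alpha(z_+-z_-)\ge\ell^++\alpha(\ell^+-z_+).$$

Since $P$ is log-concave,

$$P\bigl(\ell^++\alpha(\ell^+-z_+)\bigr)\le\frac{P(\ell^+)^{1+\alpha}}{P(z_+)^\alpha}\le u^{1+\alpha}\Bigl(\frac2\eta\Bigr)^{\alpha}=\frac\eta{2n}.$$

Let $G$ be the set of $x\in S$ with $x-v\notin S$ and $x+[0,\alpha]v\subset\mathcal L$. Summing over the faces gives $m(G)\ge(1-2\eta)m(S)$, and $G\subset S\cap\mathcal L$.

For $x\in G$ let $h(x)\in[0,1)$ be the largest $h$ with $x-hv\in S$. The map $x\mapsto x+\alpha h(x)v$ stretches each chord parallel to $v$ by the factor $1+\alpha$ about its first endpoint. It therefore multiplies measure by $1+\alpha$. It sends $G$ into $(S+[0,\alpha]v)\cap\mathcal L$. $\square$

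Under Assumption 3, $f$ attains its minimum $f_*$ at some point $x_*$. Write $g_k=t_k-f_*$, so that $f(z_k)-f_*\le g_k$.

**Theorem 11** *Let $0<\phi<1$ and $\phi(1+\alpha)>1$. There is a constant $C$, depending only on $\phi$ and $\alpha$, with the following property. Let $f$ be convex and satisfy Assumption 3, and use the plain rule with*

$$M=\lfloor\phi N\rfloor,\qquad N\ge Cn^{1/(1+\alpha)}\log(2n).$$

*Then $\limsup k^{-1}\log g_k\le-1/(Cn^2)$ with probability one. For $0<\epsilon<1$, the expected number of iterations until $g_k\le\epsilon g_0$ is at most*

$$C\bigl(1+n^2\log(1/\epsilon)+\log(1/q_0)\bigr).$$

*Proof* Choose $0<\eta<\min\{1/3,\phi,(1-\phi)/2\}$ so small that

$$2c:=\log\bigl((1-3\eta)(1+\alpha)(\phi-\eta)\bigr)>0 .$$

Put $A=2(1+\alpha/\eta)\log(1+\alpha)/(1-\phi)$ and

$$Y_k=\log\frac{V_{k+1}}{V_k}+An^2\log\frac{g_k}{g_{k+1}}.$$

The second term is non-negative. We show that $Y_k\ge2c$ with high probability.

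Given $t_{k+1}$, the set $S_k$ is a convex body. Let $x_0$ be its centroid. By continuity we can write $x_*=x_0+Dv$, where $D\ge0$ and $m(S_k\cap(S_k+v))=\eta\,m(S_k)$. Call the iteration *good* if $|\beta_k-\phi|\le\eta$ and the conclusions of Lemma 10 hold for $S_k$ and $v$. By that lemma and Hoeffding's inequality, it fails to be good with probability at most

$$p=2e^{-2\eta^2N}+2n\exp\bigl(-\tfrac12\eta Mn^{-1/(1+\alpha)}\bigr).$$

A good iteration falls into one of two cases.

*Case 1: $D\ge\alpha n/\eta$.* Put $\zeta=\eta/n$ and consider the map $y\mapsto(1-\zeta)y+\zeta x_0$. It sends $\mathcal L_{k+1}$ into itself, and multiplies measure by at least $1-\eta$. For $x\in S_k$ and $0\le\tau\le\alpha$, it sends $x+\tau v$ to

$$(1-\zeta)x+\zeta\Bigl(x_0+\frac{(1-\zeta)\tau}{\zeta}v\Bigr).$$

The point in brackets lies between $x_0$ and $x_*$, so the image is in $K_{k+1}$. Lemma 10 gives $V_{k+1}\ge(1-3\eta)(1+\alpha)\beta_kV_k$. Hence $Y_k\ge2c$.

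*Case 2: $D<\alpha n/\eta$.* Put $\zeta=1-g_{k+1}/g_k$. We claim that

$$\zeta\ge\frac{1-\beta_k}{n(1+D)}. \tag{8}$$

This is clear if $\zeta(1+D)\ge1$. Otherwise choose $y$ with $y,y+v\in S_k$, and send $x\in K_k\cap\mathcal L_k$ to

$$(1-\zeta-\zeta D)x+\zeta x_*+\zeta Dy=(1-\zeta-\zeta D)x+\zeta x_0+\zeta D(y+v).$$

By the left side, $f-f_*\le(1-\zeta)g_k=g_{k+1}$ at this point. By the right side, the point lies in $\mathcal L_k$. So the image is contained in $S_k$, and $\beta_k\ge(1-\zeta(1+D))^n\ge1-n\zeta(1+D)$. This proves (8).

We have $\log(g_k/g_{k+1})\ge\zeta$ and $1-\beta_k\ge(1-\phi)/2$. By (8), the second term of $Y_k$ is at least $\log(1+\alpha)$. Lemma 10 gives $V_{k+1}\ge(1-2\eta)\beta_kV_k$. Again $Y_k\ge2c$.

It remains to limit the loss in the other iterations. Let $r_i$ and $w_i$ be the widths of $\omega_L$ and $S_k$ along axis $i$, and put $\rho=\min\{1,\alpha\min_ir_i/w_i\}$. Shrinking $S_k$ by the factor $\rho$ about a low point gives a subset of $S_k\cap\mathcal L_{k+1}$. So in every iteration

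$$Y_k\ge\log\beta_k+n\log\rho .$$

The body $S_k$ contains two cones of total height $w_i$ over any section orthogonal to axis $i$. Its $i$th marginal density is therefore at most $n/w_i$. Using just two low points, $\Pr(r_i\le zw_i)\le2nz$. Hence $\Pr(\rho<z)\le2n^2z/\alpha$ for $z\le1$. With (2), this shows that the negative part of $Y_k$ has conditional second moment at most $C_1n^4$, where $C_1$ depends only on $\phi$ and $\alpha$.

Let $Y_k'=\min\{Y_k,2c\}$. The Cauchy–Schwarz inequality gives

$$\mathbb E_kY_k'\ge2c(1-p)-n^2\sqrt{C_1p}.$$

Taking $C$ large makes $p$ smaller than any prescribed negative power of $2n$. So we may assume $\mathbb E_kY_k'\ge c$. On the other hand $V_k\le m(K_0)$, and so

$$\sum_{j<k}Y_j'\le\log(1/q_0)+An^2\log(g_0/g_k).$$

The strong law for martingales gives the first claim. For the second, stop when the sum first reaches $H=\log(1/q_0)+An^2\log(1/\epsilon)$. Then $g_k\le\epsilon g_0$. The increments are at most $2c$, so the expected stopping time is at most $(H+2c)/c$. $\square$

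## 7 Premature convergence

Both thresholds are now shown to be sharp. Throughout this section the plain rule is used with the coordinate axes. Both examples are linear programs satisfying Assumption 3.

### 7.1 Too little extension

The first example is an analogue for boxes of the limited travel found for Gaussian models in [7].

**Theorem 12** *Let $(1+\alpha)M\le N$, and put $\kappa_0=(M+\alpha(M-1))/(N+1)<1$. Let $f(x)=x_1$ on $[-D,1]\times[0,1]^{n-1}$ and $f=+\infty$ elsewhere, where $D>0$. Start from $\mathcal L_0=[0,1]^n$ and $t_0=1$. The probability that a point with $f\le-D/2$ is ever found is at most $2\alpha/(D(1-\kappa_0))$.*

*Proof* Each $K_k\cap\mathcal L_k$ is a box. Let $I_k$ be its first side, and let $\xi_1<\dots<\xi_N$ be the first coordinates of the accepted points. These are uniform order statistics on $I_k$, and

$$I_{k+1}\subset[\xi_1-\alpha(\xi_M-\xi_1),\ \xi_{M+1}].$$

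Hence $\mathbb E_k|I_{k+1}|\le\kappa_0|I_k|$. The left end of $I_k$ starts at $0$, and falls by at most $\alpha|I_k|$ in iteration $k$. Its total fall has mean at most $\alpha/(1-\kappa_0)$. Markov's inequality completes the proof. $\square$

### 7.2 Too few points

Write $n=d+1$, with coordinates $(s,x_1,\dots,x_d)$, and put $y_i=x_i-s$. Define

$$f=\begin{cases}\sum_{i=1}^d y_i-s&\text{if } s\le1\text{ and } y_i\ge0 \text{ for all } i,\\ +\infty&\text{otherwise.}\end{cases} \tag{9}$$

The minimum is $-1$, attained at $(1,\dots,1)$. The starting data are

$$t_0=1,\qquad \mathcal L_0=[0,1/d]\times[0,(\log M)/d]^d . \tag{10}$$

Here $m(K_0)=2^n/n!$, and $V_0\ge d^{-n}$ once $\log M\ge2$. So $\log(1/q_0)\le2n$. With the parameters of Theorem 11, the value $-1/2$ is reached in $O(n^2)$ expected iterations.

**Theorem 13** *Fix $\alpha>0$, $0<\phi<1$ and $0<\gamma<1/(1+\alpha)$. Let $N=\lceil n^\gamma\rceil$ and $M=\lfloor\phi N\rfloor$. There is $c>0$ such that the following holds for all large $n$. With probability at least $1-\exp(-n^c)$, the method applied to (9) and (10) finds no point with $f\le-1/2$ in its first $\exp(n^c)$ iterations.*

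The mechanism is as follows. The $y_i$ are nearly exponential, so each upper face removes a tail of relative measure about $M^{-(1+\alpha)}$. Increasing $s$ pushes all $d$ tails against their faces together. When $dM^{-(1+\alpha)}$ is large, this holds $s$ in place while the box contracts.

Choose $\eta>0$ so that

$$\sigma=\tfrac12\bigl(1-\gamma(1+\alpha)(1+2\eta)\bigr)>0,$$

and put $T=\sqrt{\log M}$. Consider a level $t$ and a box $\prod_{i=0}^d[a_i,b_i]$, where index $0$ refers to $s$. Put $W=t+a_0$ and $w=W/d$.

**Definition 14** (Trapped state) The level and box form a trapped state if $W>0$ and

(i) $b_0\le a_0+w$;

(ii) $a_i\le a_0$ and $b_i\ge b_0+Tw$ for all $i\ge1$; and

(iii) $b_i\le a_0+(1+\alpha)(1+2\eta)w\log M$ for at least $d/2$ indices $i\ge1$.

The state (10) is trapped for large $n$. In what follows, constants and $o(1)$ terms are uniform over trapped states with $b_0\le1$. A probability is called *overwhelming* if it is at least $1-\exp(-n^{c'})$ for some fixed $c'>0$.

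Take such a state, and let $s\in[a_0,b_0]$ and $t-Wn^{-1/4}\le\tau\le t$. By (ii), the section at $s$ of the part of $K(\tau)$ in the box is

$$Q=\Bigl\{y\in\prod_{i=1}^d[0,b_i-s]:\ \sum_iy_i\le\tau+s\Bigr\}.$$

By (i), $\tau+s=(1+o(1))dw$.

**Lemma 15** *Let $\pi$ be the law of independent exponential variables $y_i$ of rate $\lambda$, each conditioned to lie in $[0,b_i-s]$.*

(a) *There is $\lambda=(1+o(1))/w$ for which $\sum_iy_i$ has mean $\tau+s$ under $\pi$. With this $\lambda$, the uniform law on $Q$ is at most $C\sqrt d\,\pi$, where $C$ is an absolute constant.*

(b) *Under the uniform law on $Q$, each $y_i$ falls in each of the intervals $[0,w]$ and $[(T-1)w,Tw]$ with probability at least $n^{-o(1)}$.*

*Proof* (a) We have $b_i-s\ge Tw$ and $T\to\infty$. So each $y_i$ has mean $(1-o(1))/\lambda$, uniformly for $\lambda\ge1/(2w)$. Continuity gives the required $\lambda$. Each $y_i$ has second moment at most $2/\lambda^2$.

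Let $R=\tau+s$, and let $H$ be the distribution function of $\sum_i y_i$ under $\pi$. It is log-concave, and $1/e\le H(R)\le1-1/e$. Chebyshev's inequality gives $H(R+3\sqrt{2d}/\lambda)\ge8/9$. So the slope of $\log H$ to the left of $R$ is at least a constant times $\lambda/\sqrt d$. Therefore

$$H(R)-H(R-1/\lambda)\ge c_1/\sqrt d$$

for an absolute constant $c_1>0$.

On its support, $\pi$ has density $p_0\exp(\lambda(R-\sum_i y_i))$ for some constant $p_0$. This is at most $ep_0$ where $R-1/\lambda\le\sum_i y_i\le R$. Hence $Q$ has measure at least $c_1/(ep_0\sqrt d)$. The density is at least $p_0$ on all of $Q$, and the comparison follows.

(b) Let $h$ be the marginal density of $y_i$. For $z\le b_i-s$, the value $h(z)$ is proportional to the measure of the set where the other variables have sum at most $R-z$. So $h$ is non-increasing. Shrinking that set toward the origin shows that

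$$h(z)\ge(1-z/R)^{d-1}h(0)\ge e^{-2T}h(0)\qquad(0\le z\le Tw).$$

By (a), $\Pr(y_i>2w\log n)\le1/2$, so $h(0)\ge1/(4w\log n)$. Each interval thus has probability at least $e^{-2T}/(4\log n)=n^{-o(1)}$. $\square$

**Lemma 16** *From a trapped state with $b_0\le1$, the next state, marked by primes, is trapped with overwhelming probability, and satisfies*

$$W'\le W-\tfrac13(1-\phi)w,\qquad a_0'\le a_0+wn^{-\sigma}. \tag{11}$$

*Proof* The level, the coordinate $s$ and the remaining coordinates are treated in turn.

*The level.* Given its coordinate $s$, an accepted point has $y$ uniform on the section $Q$ with $\tau=t$, and $t-f=t+s-\sum_i y_i$. A sum of independent non-negative variables falls $z$ below its mean with probability at most $\exp(-z^2/(2\sum_i\mathbb Ey_i^2))$. With Lemma 15(a), this gives

$$\Pr(t-f>Wn^{-1/4})\le C\sqrt d\,\exp\bigl(-d/(6\sqrt n)\bigr).$$

In the other direction, shrinking $Q$ toward the origin gives

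$$\Pr(t-f<\xi)\le1-(1-\xi/W)^d\le\xi/w\qquad(0<\xi\le W).$$

Take $\xi=(1-\phi)w/2$. Each accepted point then has $f\le t-\xi$ with probability at least $(1+\phi)/2$. By Hoeffding's inequality at least $M+1$ of them do, with overwhelming probability. So, with overwhelming probability,

$$t-Wn^{-1/4}\le t'\le t-\tfrac12(1-\phi)w . \tag{12}$$

*The coordinate $s$.* Put $\delta=wn^{-\sigma}$. We show that, with overwhelming probability, all accepted points have

$$a_0\le s\le a_0+\delta . \tag{13}$$

We may assume $b_0>a_0+\delta$. Let $A(s)$ be the measure of the section at $s$ with $\tau=t$. It is log-concave and proportional to the density of $s$. Scale the section at $a_0+\delta$ by $W/(W+\delta)$. The result lies in the part of the section at $a_0$ where $y_i\le b_i-a_0-\delta$ for all $i$. Apply Lemma 15(a) at $s=a_0$ to obtain

$$\frac{A(a_0+\delta)}{A(a_0)}\le\Bigl(1+\frac\delta W\Bigr)^dC\sqrt d\,\prod_{i=1}^d\bigl(1-\lambda\delta e^{-\lambda(b_i-a_0)}\bigr).$$

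For each index in (iii),

$$\lambda\delta e^{-\lambda(b_i-a_0)}\ge n^{-\sigma-\gamma(1+\alpha)(1+2\eta)-o(1)}=n^{\sigma-1-o(1)} .$$

There are at least $d/2$ such indices, so the ratio is at most $\exp(-n^{\sigma-o(1)})$. By log-concavity the same bound holds for $A(s+\delta)/A(s)$ at every $s\in[a_0,b_0-\delta]$. Integrating shows that it also bounds $\Pr(s>a_0+\delta)$. A union bound over the $N$ points gives (13).

*The remaining coordinates.* Condition on a value of $t'$ satisfying (12), and on the $s$ coordinates of the low points. Their vectors $y$ are then independent and uniform on sections with $\tau=t'$. Since $M$ is of order $n^\gamma$, Lemma 15(b) shows that, with overwhelming probability,

$$\min_{\omega_L}y_i\le w\quad\text{and}\quad\max_{\omega_L}y_i\ge(T-1)w\qquad\text{for all } i. \tag{14}$$

Now replace each of the $M$ uniform laws by its law $\pi$. The $d$ events

$$\max_{\omega_L}y_i\le(1+\eta)w\log M \tag{15}$$

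become independent, and each has probability $1-o(1)$. Fewer than $d/2$ of them occur with probability at most $e^{-d/8}$. Returning to the uniform laws costs a factor $(C\sqrt d)^M=e^{o(d)}$. So (15) holds for at least $d/2$ indices, with overwhelming probability.

*The new state.* Assume all of these events. By (13),

$$a_0-\alpha\delta\le a_0'\le a_0+\delta,\qquad b_0'\le a_0+(1+\alpha)\delta .$$

With (12), this gives (11), $w'=(1+o(1))w$, and condition (i).

By (13) and (14), the least value of $x_i$ on $\omega_L$ lies in $[a_0,a_0+2w]$, and the greatest is at least $a_0+(T-1)w$. Hence

$$a_i'\le a_0+2w-\alpha(T-3)w,\qquad b_i'\ge a_0+(T-1)w+\alpha(T-3)w .$$

Since $T\to\infty$, condition (ii) follows. For an index satisfying (15),

$$b_i'\le a_0+(1+\alpha)\bigl(\delta+(1+\eta)w\log M\bigr),$$

which gives (iii). $\square$

*Proof of Theorem 13* Suppose the conclusion of Lemma 16 has held at every iteration so far. By (11), each increase in $a_0$ is at most $3n^{-\sigma}/(1-\phi)$ times the decrease in $W$. Initially $a_0=0$ and $W=1$, and $W$ stays positive. With (i), this gives

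$$b_0\le\frac{3n^{-\sigma}}{1-\phi}+\frac1d<\frac12$$

for large $n$. So the lemma applies again. Every point of the box has $f\ge-b_0>-1/2$. A union bound over $\exp(n^c)$ iterations, with $c$ small enough, completes the proof. $\square$

During the stall, $W$ is multiplied by at most $1-(1-\phi)/(3d)$ at each iteration, and every side of the next box is at most $2(1+\alpha)W$. The run therefore looks linearly convergent. A stopping rule based on box size would accept a point far from the solution.

## 8 The cost of an iteration

Iteration $k$ uses $N\,m(\mathcal L_k)/V_k$ evaluations on average. With poorly chosen axes this depends on the conditioning of $f$. The pivoted rule removes that dependence. The volume estimate used is the standard one for greedy bounding boxes; compare [1].

**Corollary 17** *Under the hypotheses of Theorem 7 with the pivoted rule, let $\bar k$ denote the bound (5). The expected number of evaluations until $m(K_k)\le\epsilon\,m(K_0)$ is at most*

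$$N\,m(\mathcal L_0)/V_0+N(2+4\alpha)^n\,n!\,\bar k .$$

*Proof* Let $h_j$ be the distance of $p_j$ from the affine hull of the earlier pivots. Every low point differs from $p_0$ by at most $h_j$ along axis $j$. So $m(\mathcal L_{k+1})\le(2+4\alpha)^n\prod_jh_j$. The simplex with vertices $p_0,\dots,p_n$ lies in $K_{k+1}\cap\mathcal L_{k+1}$, and has measure $\prod_jh_j/n!$. Each iteration after the first thus has conditional expected cost at most $N(2+4\alpha)^nn!$. Sum this up to the stopping time. $\square$

The cost is $O(\log(1/\epsilon))$ in each fixed dimension, with a leading constant independent of $f$. An exponential factor in $n$ is unavoidable for a sampler which keeps its coverage bounded below with few boxes, however they are chosen.

**Proposition 18** *There are absolute constants $C$ and $\rho<1$ with the following property. If $K\subset\mathbb R^n$ is a ball and $\mathcal L$ is a union of $L$ boxes in any orientations, then*

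$$\frac{m(K\cap\mathcal L)}{m(K)}\cdot\frac{m(K\cap\mathcal L)}{m(\mathcal L)}\le C\sqrt n\,L^2\rho^{2n}.$$

*Proof* Take $K$ centered at the origin with radius $\sqrt n$, and let $\varphi_n$ be the standard Gaussian density. Stirling's formula gives $1/m(K)\le C\sqrt n\,\varphi_n$ on $K$. Let $\rho$ be the supremum of $|I|^{-1/2}\int_I\varphi_1^{1/2}$ over intervals $I$. It is attained at a centered interval of finite positive length, so $\rho<1$ by the strict Cauchy–Schwarz inequality. The density $\varphi_n$ factorizes in any orthonormal axes. So for each box $B$,

$$\frac{m(K\cap B)}{\sqrt{m(K)m(B)}}\le(C\sqrt n)^{1/2}\,m(B)^{-1/2}\int_B\varphi_n^{1/2}\le(C\sqrt n)^{1/2}\rho^n .$$

Use $m(B)\le m(\mathcal L)$, sum over the boxes, and square. $\square$

## 9 Conclusion

Random search which covers its low points and extends the cover has been analyzed with a fixed batch size and no minimum radius. When $\phi(1+\alpha)>1$, a batch size linear in $n$ lets one box attain the iteration rate of pure adaptive search, up to a constant. This holds for every quasi-convex function satisfying Assumption 3. For a coordinate-aligned box the condition on $\phi$ and $\alpha$ is necessary. For convex functions the batch size can be reduced to order $n^{1/(1+\alpha)}\log n$, and no smaller positive exponent gives a polynomial iteration bound for that box.

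Three cases are not settled. The stall has not been proved for batch sizes below every power of $n$, or for adaptively chosen axes. The thresholds for methods which retain old low points, including CARTopt itself, may differ from those found here.
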